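\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\TT}{\mathcal T}
\newcommand{\MM}{\mathcal M}
\DeclareMathOperator{\vol}{vol}

\title{Gradient norm minimization versus primal-dual averaging\\ for many right-hand sides:\\ lower bounds and oracle-optimal tensor methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual of a convex problem with linear equality constraints depends on the right-hand side only through a linear term, so oracle calls can be shared between right-hand sides. We determine how far this improves the bounds of Dvurechensky, Ostroukhov, Gasnikov, Uribe and Ivanova for tensor methods. The dual objective has a Lipschitz $p$-th derivative and the right-hand sides fill a $d$-dimensional ball of bounded radius. Here $p\ge2$ and $d$ are fixed, the number of constraints is unrestricted, and only oracle calls are counted.

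If dual solutions are bounded over the ball of twice the radius, primal-dual $\e$-solutions for all right-hand sides take $\Theta(\e^{-d/2-2/(3p+1)})$ calls in the worst case. Points with dual gradient norm at most $\e$ cost the same for $d=1$, but take $\Theta(\e^{-d/2-d/(2p)})$ calls for $d\ge2$. Thus two goals that are equally costly for one problem are polynomially separated. If the initial objective residual is bounded instead, small gradients for a whole segment cost $\Theta(\e^{-2(p+1)/(3p+1)})$, as for a single problem, while for $d\ge 2$ the cost is again $\Theta(\e^{-d/2-d/(2p)})$. The lower bounds hold for randomized methods, and deterministic methods attain them without logarithmic factors.
\end{abstract}

\section{Introduction}

Tensor methods use the derivatives of the objective up to some order $p$. For minimizing one convex function in high dimension their oracle complexity is settled: the lower bounds of \cite{ass,garg} are met by the methods of \cite{kg,carmon}. We consider the linearly constrained convex problem
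\begin{equation}\label{eq:primal}
\min\{f(x):\ x\in Q,\ Ax=b\}
\end{equation}
and its dual, written as the minimization over $\lambda\in\R^m$ of
\begin{equation}\label{eq:dual}
\vp_b(\lambda)=\vp(\lambda)-\la b,\lambda\ra,\qquad \vp(\lambda)=\max_{x\in Q}\{\la Ax,\lambda\ra-f(x)\}.
\end{equation}
We assume that $\vp$ has an $M$-Lipschitz $p$-th derivative, $p\ge2$.

Dvurechensky et al.\ \cite{source} compare two ways of solving \eqref{eq:primal}. The first finds $\lambda$ with $\|\nabla\vp_b(\lambda)\|\le\e$ and returns the maximizer $x(\lambda)$ in \eqref{eq:dual}. They do this with
\[
\tilde O\big((M\Delta^p/\e^{p+1})^{2/(3p+1)}\big)\qquad\text{or}\qquad \tilde O\big((MR^p/\e)^{2/(3p+1)}\big)
\]
oracle calls, where $\Delta$ bounds the initial objective residual and $R$ the initial distance to a solution. The second, primal-dual, way returns an average of several points $x(\lambda_i)$. For a single $b$, the lower bounds of \cite{gn} leave only logarithms to be gained in the displayed bounds.

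However, $\vp$ does not depend on $b$. A call made for one right-hand side is a call for all of them, and the known lower bounds do not limit the savings. For a quadratic $\vp$, one call solves every problem. We find the possible savings for general $\vp$, up to constant factors, when $b$ ranges over a ball of fixed dimension $d$ or over $k$ points of such a ball. Table~\ref{tab} gives the exponents for the whole ball. Theorem~\ref{thm:main} gives the dependence on $k$ and the other parameters for small $\e$. Its lower bounds in terms of $R$ assume that the bound on the radius of the ball is at most $MR^p$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcccc}
\hline
Bound & Goal & One $b$ & \cite{source} on an $\e$-grid & Optimal, $d=1$ & Optimal, $d\ge2$\\
\hline
$\Delta$ & small gradient & $\frac{2(p+1)}{3p+1}$ & $d+\frac{2(p+1)}{3p+1}$ & $\frac{2(p+1)}{3p+1}$ & $\frac d2+\frac d{2p}$\\
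$R$ & small gradient & $\frac2{3p+1}$ & $d+\frac2{3p+1}$ & $\frac12+\frac2{3p+1}$ & $\frac d2+\frac d{2p}$\\
$R$ & primal-dual pair & $\frac2{3p+1}$ & $d+\frac2{3p+1}$ & $\frac12+\frac2{3p+1}$ & $\frac d2+\frac2{3p+1}$\\
\hline
\end{tabular}
\caption{Exponent of $1/\e$ in the worst-case number of oracle calls, with the other parameters fixed. The bound $\Delta$ or $R$ is assumed on the doubled ball. The last two columns are proved here.}\label{tab}
\end{table}

The results have three consequences. Under the bound $R$, there are about $\e^{-1/2}$ collinear right-hand sides for which solving each problem from scratch is optimal up to a constant factor, for every order $p$. Under the bound $\Delta$, a whole segment costs only a constant factor more than one problem. Finally, for $d\ge2$ small gradients are polynomially more expensive than primal-dual pairs, whereas the comparison in \cite{source} for one problem favours small gradients.

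The closest earlier work concerns parametric optimization. A Lipschitz convex function of $d$ variables can be approximated on a ball by $O(\e^{-d/2})$ affine pieces \cite{dudley,bi}. In this spirit, \cite{giesen,ndiaye} bound the number of grid points needed to follow a solution path in function value, and \cite{pan} studies the number of stored warm starts. These results count solutions. They do not exclude that the solutions can be computed jointly at a much lower cost. Liu and Grigas \cite{lg} give oracle upper bounds, in gradient norm, for one-parameter strongly convex problems. We know of no earlier matching oracle bounds for the problems in Table~\ref{tab}.

Our lower bounds place many independent copies of Nemirovski's function \cite{nem}, smoothed and randomly rotated as in \cite{ah,garg,dg}, along the set of dual solutions. A bound on high derivatives requires the copies to be far apart. We make room for them with a quartic example whose solution path is very long although its derivatives are bounded. Our method for small gradients extends the regularization of \cite{source}, and its recursive form \cite{az,loz}, to a family of regularized functions that compete for the right-hand sides.

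Section~\ref{sec:model} gives an example, the model and the main theorem. Section~\ref{sec:prelim} collects tools. The lower bounds are in Section~\ref{sec:lower}, and the matching methods are in Sections~\ref{sec:grad} and~\ref{sec:pd}.

\textbf{Notation:} Norms are Euclidean, and derivatives carry the induced norms. For any function $\Phi$ we write $\Phi_b=\Phi-\la b,\cdot\ra$. The unit ball of $\R^d$ is $\BB$, and $2E$ is the ellipsoid $E$ dilated twice about its centre. The letters $c,C$ denote positive constants that depend only on $p$ and $d$ and may change from line to line. We put
\[
\sigma=\frac2{3p+1},\qquad \beta=p\sigma\in\Big(\frac12,\frac23\Big),\qquad \gamma=\max\{d-2\beta,0\}.
\]
Thus $\gamma=0$ for $d=1$ and $\gamma>0$ for $d\ge2$.

\section{A motivating example: problems with many right-hand sides}\label{sec:model}

Consider entropy-regularized optimal transport on $n$ points, with costs $a_{ij}\ge0$ and regularization $\tau>0$. Here $b$ is the pair of marginals, $\lambda=(\xi,\eta)$, and
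\[
\vp(\lambda)=\tau\ln\sum_{i,j}\exp\big((\xi_i+\eta_j-a_{ij})/\tau\big).
\]
Mixtures of $d+1$ pairs of histograms form a $d$-dimensional family of right-hand sides with a common $\vp$. By weak duality, $\vp_b(0)-\inf\vp_b\le\max a_{ij}+2\tau\ln n$ for all of them. A small gradient gives a nearly feasible plan that is a diagonal scaling of the Gibbs kernel, while averaging gives a mixture of such plans. Our upper bounds apply to this example. Our lower bounds concern the whole class described next.

An instance consists of a convex problem \eqref{eq:primal} of any size whose function $\vp$ has an $M$-Lipschitz $p$-th derivative, a $d$-dimensional ball $B\subset\R^m$ of radius at most $D$, and a set $S\subseteq B$ with at most $k$ elements. We allow $k=\infty$ and $S=B$. We assume one of the conditions
\begin{align}
&\vp_b(0)-\inf\vp_b\le\Delta &&\text{for all } b\in2B,\tag{A$_\Delta$}\label{AD}\\
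&\vp_b\text{ has a minimizer of norm at most }R&&\text{for all } b\in2B.\tag{A$_R$}\label{AR}
\end{align}
A method knows $A$, $B$, $S$ and the parameters. It learns about $f$ and $Q$ only from the oracle
\[
\lambda\mapsto\big(x(\lambda),\vp(\lambda),\nabla\vp(\lambda),\dots,\nabla^p\vp(\lambda)\big).
\]
After its last call it must give an answer for every $b\in S$. Other computation is free. A randomized method has a fixed budget of calls, and its answers must all be correct with probability at least $1/2$. We will use the identities
\begin{equation}\label{eq:danskin}
\nabla\vp_b(\lambda)=Ax(\lambda)-b,\qquad f(x(\lambda))+\vp_b(\lambda)=\la\nabla\vp_b(\lambda),\lambda\ra.
\end{equation}

Let $\NN_\Delta$ and $\NN_R$ be the least worst-case numbers of calls, under \eqref{AD} and \eqref{AR} respectively, when the answer for $b$ must be a point $\lambda$ with $\|\nabla\vp_b(\lambda)\|\le\e$. Let $\NN_{\rm pd}$ be the corresponding number under \eqref{AR} when the answer must be a pair $(x,\lambda)$ with
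\begin{equation}\label{eq:pd}
x\in Q,\qquad\|Ax-b\|\le\e,\qquad |f(x)+\vp_b(\lambda)|\le\e R.
\end{equation}
This is the stopping rule of \cite[Algorithm 4]{source}, with the two tolerances balanced. Define
\[
\bar D=\frac D\e,\qquad \bar R=\Big(\frac{MR^p}\e\Big)^{1/p},\qquad \bar\Delta=\Big(\frac{M\Delta^p}{\e^{p+1}}\Big)^{1/p},\qquad \kappa=\min\{k^{1/d},\bar D\},
\]
\[
t_\Delta=\min\{\kappa,\bar\Delta^{1/2}\},\qquad t_R=\max\big\{1,\min\{\kappa\bar D^{-1/2},\bar R^{1/2}\}\big\},
\]
and
\[
\TT_\Delta=\bar\Delta^\beta\,t_\Delta^\gamma,\qquad \TT_{\rm pd}=\min\{k,\bar D^{d/2}\}\,\bar R^\beta,\qquad \TT_R=\TT_{\rm pd}\,t_R^\gamma .
\]
Up to logarithms, $\bar\Delta^\beta$ and $\bar R^\beta$ are the bounds of \cite{source} for one problem.

\begin{theorem}\label{thm:main}
Let $p\ge2$, $d\ge1$ and $1\le k\le\infty$.
\begin{enumerate}
\item[(i)] If $\bar D,\bar\Delta\ge C$, then $c\,\TT_\Delta\le\NN_\Delta\le C\,\TT_\Delta$.
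\item[(ii)] If $\bar D,\bar R\ge C$ and $D\le MR^p$, then $c\,\TT_R\le\NN_R\le C\,\TT_R$ and $c\,\TT_{\rm pd}\le\NN_{\rm pd}\le C\,\TT_{\rm pd}$.
\end{enumerate}
The lower bounds hold for randomized methods. The upper bounds are attained by deterministic methods and do not need $D\le MR^p$.
\end{theorem}

The theorem combines Theorems~\ref{thm:lowD}, \ref{thm:lowR}, \ref{thm:up} and~\ref{thm:pd}. The complexities are nondecreasing in $D$, so for $D>MR^p$ the lower bounds hold with $MR^p$ in place of $D$. Hence Table~\ref{tab} is valid for all fixed positive $M,D,R,\Delta$.

\section{Preliminaries}\label{sec:prelim}

Put $r=(\e/M)^{1/p}$ and replace $f,A,b$ by $f/(\e r),A/\e,b/\e$. Then $\vp$ becomes $\vp(r\,\cdot)/(\e r)$, and $(M,\e,D,R,\Delta)$ becomes $(1,1,\bar D,\bar R,\bar\Delta)$. So the complexities depend on these five parameters only through the barred quantities.

Let $\F$ be the class of convex functions with $1$-Lipschitz $p$-th derivative. Since $p\ge2$, it is closed under adding convex quadratic functions. We use two known results.

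\begin{theorem}[Theorem 5 in \cite{kg}]\label{thm:kg}
Let $\Psi\in\F$ have a minimizer within distance $r$ of a given point. A deterministic method finds $\lambda$ with $\Psi(\lambda)-\min\Psi\le\delta$ in at most $C(1+(r^{p+1}/\delta)^\sigma)$ oracle calls.
\end{theorem}

\begin{lemma}[Lemma 3.4 in \cite{source}, after \cite{gn}]\label{lem:step}
Let $\Psi\in\F$, and let $\lambda$ minimize the sum of the $p$-th order Taylor polynomial of $\Psi$ at $z$ and $\frac{p+2}{(p+1)!}\|\cdot-z\|^{p+1}$. Then
\[
\Psi(z)-\Psi(\lambda)\ge c_p\|\nabla\Psi(\lambda)\|^{(p+1)/p},\qquad c_p=\big(4(p+2)!\,(p+2)^{1/p}\big)^{-1}.
\]
\end{lemma}

We call this $\lambda$ the tensor step from $z$. The next lemma is the restart argument of \cite{source}.

\begin{lemma}\label{lem:single}
Let $\Psi\in\F$ be $\mu$-strongly convex, with minimizer within distance $r$ of $z$. Then $C(1+(r^{p-1}/\mu)^\sigma)$ calls suffice to find $\lambda$ with $\Psi(\lambda)\le\Psi(z)$ and $\|\nabla\Psi(\lambda)\|\le\mu r$.
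\end{lemma}

\begin{proof}
For $i=0,1,\dots$, apply Theorem~\ref{thm:kg} from the last point with radius $2^{-i}r$ and accuracy $4^{-i}\mu r^2/8$. By strong convexity the result is within $2^{-i-1}r$ of the minimizer. Run $i$ costs $C(1+(2^{-i(p-1)}r^{p-1}/\mu)^\sigma)$ calls. After $C\ln(2+r^{p-1}/\mu)$ runs the residual is at most $c_p(\mu r)^{(p+1)/p}$. Take the tensor step from the better of $z$ and the last point.
\end{proof}

For the lower bounds we smooth the maximum with a product kernel, as in \cite{loginov}. Let $\xi_\iota$ be independent, with density $\pi(t)$ proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. For $\omega>0$ and a vector $a$ of any dimension put
\[
\MM(a)=\mathbb E\max_\iota(a_\iota+\omega\xi_\iota).
\]
This function is smooth and convex, its gradient is a probability vector, and $\max a\le\MM(a)\le\max a+\omega$. Coordinates smaller than $\max a-2\omega$ can be dropped from the maximum without changing $\MM$ near $a$.

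\begin{lemma}\label{lem:max}
In every dimension, $\|\nabla^j\MM\|\le C\omega^{1-j}$ for $1\le j\le p+1$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the density of $\xi$ and $\|h\|=1$. Put one derivative on the maximum, which is $1$-Lipschitz, and the others on $\Pi$. This gives $|\nabla^j\MM(a)[h]^j|\le\omega^{1-j}\,\mathbb E|X|$, where
\[
X=\frac{\nabla^{j-1}\Pi(\xi)[h]^{j-1}}{\Pi(\xi)}=(j-1)!\sum_{|\alpha|=j-1}\ \prod_\iota\frac{h_\iota^{\alpha_\iota}\,\pi^{(\alpha_\iota)}(\xi_\iota)}{\alpha_\iota!\,\pi(\xi_\iota)}.
\]
For $l\ge1$ the variable $\pi^{(l)}(\xi_\iota)/\pi(\xi_\iota)$ has mean zero and finite variance. So terms whose multi-indices have different supports are orthogonal. At most $2^p$ multi-indices share a support. Hence $\mathbb EX^2\le C\sum_{|\alpha|=j-1}h^{2\alpha}\le C$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

Every smooth strongly convex $\vp$ has the form \eqref{eq:dual}, with $Q=\R^m$, $A=I$ and $f=\vp^*$. In this case $x(\lambda)=\nabla\vp(\lambda)$ carries no extra information. So it is enough to construct $\vp$.

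We fix two radial $C^\infty$ functions, with profiles independent of the dimension. The function $\chi$ takes values in $[0,1]$, equals $1$ for $\|z\|\le1$ and vanishes for $\|z\|\ge2$. The function $\zeta\ge0$ is convex, vanishes for $\|z\|\le2$ and equals $2\|z\|-6$ for $\|z\|\ge4$. The derivatives of $\chi$ and $\zeta$ of orders $1,\dots,p+1$, and those of $\zeta^2$ of orders $2,\dots,p+1$, are bounded independently of the dimension. Let $C_0=2+3\sup\|\nabla^2\chi\|$, with the supremum over all points and dimensions.

\subsection{A direct-sum lemma}

\begin{lemma}\label{lem:plant}
Let $q\in C^\infty(\R^n)$ be $C_0$-strongly convex with $\|\nabla^{p+1}q\|\le M_q$. Let $z_1,\dots,z_K$ be at mutual distances at least $5$, and let $N\ge1$ be an integer. For large $n'$ there is a random $\frac18$-strongly convex function $\vp\in C^\infty(\R^n\times\R^{n'})$ with the following properties.
\begin{enumerate}
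\item[(a)] $\|\nabla^{p+1}\vp\|\le M_q+CN^{(3p+1)/2}$.
\item[(b)] Let $b=(g,0)$ and let $z_g$ minimize $q_g$. The minimizer of $\vp_b$ has norm at most $\|z_g\|+3$, and $\vp_b(0)-\min\vp_b\le q_g(0)-q_g(z_g)+3$.
\item[(c)] Let $b_i=(\nabla q(z_i),0)$. Suppose that a randomized method makes at most $T\le KN$ calls and returns $\lambda_1,\dots,\lambda_K$. With probability at least $3/4$, at most $T/N$ indices satisfy
\begin{equation}\label{eq:good}
\vp_{b_i}(\lambda_i)-\min\vp_{b_i}\le1/4.
\end{equation}
\end{enumerate}
\end{lemma}

By strong convexity, $\|\nabla\vp_{b_i}(\lambda_i)\|\le1/4$ implies \eqref{eq:good}. So either goal, for all $i$, requires $KN$ calls.

\begin{proof}
Let $v_{il}$, $1\le i\le K$, $1\le l\le N$, be a uniformly random orthonormal system in $\R^{n'}$. Let $a(z,y)$ be the vector with coordinates
\[
a_0=\sqrt N\,\zeta(y),\qquad a_{il}=3\chi(z-z_i)+\sqrt N\la v_{il},y\ra-1-l/N .
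\]
With $\omega=1/(8N)$, put
\[
\vp(z,y)=q(z)+h(z,y),\qquad h(z,y)=\MM(a(z,y))+\|y\|^2/16.
\]

\emph{Convexity and smoothness.} The Hessian of $\MM\circ a$ is a positive semidefinite matrix plus a convex combination of the Hessians of the coordinates of $a$. Only the bumps contribute negative curvature. It acts on $z$ alone and is at most $C_0-2$ in size. So $\vp$ is $\frac18$-strongly convex.

Near any point at most one bump is nonzero, and it enters $N$ coordinates. The $v_{il}$ are orthonormal. Hence the derivatives of the map $a$ of orders $1,\dots,p+1$ have norm at most $C\sqrt N$. The chain rule and Lemma~\ref{lem:max} give
\[
\|\nabla^{p+1}(\MM\circ a)\|\le C\sum_{j=1}^{p+1}N^{j-1}N^{j/2}\le CN^{(3p+1)/2},
\]
which proves (a).

\emph{Minimizers.} Given $z$, let $z_i$ be a nearest centre and take $y=-2N^{-1/2}\sum_lv_{il}$. Then $\|y\|=2$ and $\max a(z,y)=0$, so $h(z,y)\le\omega+1/4\le3/8$. Since $\MM(a)\ge a_0\ge0$, for $b=(g,0)$ we have
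\begin{equation}\label{eq:minval}
\min\vp_b\le q_g(z_g)+\tfrac38,\qquad \vp_b(z,y)\ge q_g(z_g)+\|z-z_g\|^2+\tfrac1{16}\|y\|^2+\max a(z,y).
\end{equation}
So the minimizer is within $\sqrt6$ of $(z_g,0)$. Together with $h(0,0)\le3$, this proves (b).

\emph{Information.} Fix the random seed of the method, and run it against the following simulated oracle. At first all $v_{il}$ are hidden. At a query $(z,y)$ there is at most one $i$ with $\|z-z_i\|\le2$. If it exists and has hidden vectors, the hidden $v_{il}$ with the least $l$ is revealed. The oracle then answers for the function in which all coordinates with hidden vectors are dropped from the maximum.

In the simulation, each query and each output depends only on the vectors revealed before it. Given these, every hidden vector $v$ is uniform on the unit sphere of a subspace of dimension at least $n'-KN$. Thus $\mathbb E\la v,y\ra^2\le81/(n'-KN)$ if $\|y\|\le9$. There are at most $KN(KN+K)$ pairs of a vector and a query or output. By Chebyshev's inequality, for large $n'$ the following event has probability at least $3/4$: for every query or output $(z,y)$ with $\|y\|\le9$, and every $v$ hidden just before it,
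\begin{equation}\label{eq:hidden}
\sqrt N\,|\la v,y\ra|\le1/(4N).
\end{equation}

On this event, each dropped coordinate is more than $2\omega=1/(4N)$ below a retained one at the query point. There are three cases.
\begin{itemize}
\item If $\|y\|>9$, then $a_0\ge\sqrt N\|y\|+3\ge a_{il}+1$ for all $i,l$.
\item If $\|y\|\le9$ and $\|z-z_i\|>2$, a dropped $a_{il}$ is at most $-3/4$, while $a_0\ge0$.
\item If $\|y\|\le9$ and $\|z-z_i\|\le2$, a dropped $a_{il}$ is at least $1/N-2/(4N)=1/(2N)$ below the coordinate just revealed.
\end{itemize}
So the simulated function equals $\vp$ near each query. By induction, the simulated and true runs coincide.

Each call reveals at most one vector, so $v_{iN}$ is revealed for at most $T/N$ indices $i$. Take any other $i$ and write $\lambda_i=(z,y)$. If $\|z-z_i\|\le1$ and $\|y\|\le9$, then $a_{iN}\ge3/4$ by \eqref{eq:hidden}. Otherwise $\|z-z_i\|^2+\|y\|^2/16\ge1$. In both cases \eqref{eq:minval}, with $z_g=z_i$, shows that the residual is at least $3/8$. So \eqref{eq:good} fails.
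\end{proof}

The proof applies unchanged to an oracle that returns the derivatives of all orders.

\subsection{Lower bound with respect to the initial objective residual}

\begin{theorem}\label{thm:lowD}
If $\bar D,\bar\Delta\ge C$, then $\NN_\Delta\ge c\,\TT_\Delta$.
\end{theorem}

\begin{proof}
Let $c_1$ be a small constant and let $1\le t\le\min\{c_1\bar D,(c_1\bar\Delta)^{1/2}\}$. Apply Lemma~\ref{lem:plant} to $q(z)=C_0\|z\|^2/2$ on $\R^d$ with $N=\lceil(c_1\bar\Delta/t^2)^\beta\rceil$. As centres take the grid $5\{0,\dots,\lfloor t\rfloor\}^d$, or $k$ of its points if it has more. Let $S=\{b_i\}$, and let $B\subset\R^d\times\{0\}$ be the ball of radius $5\sqrt d\,C_0t$ about the origin.

By (b), condition \eqref{AD} holds with the bound $Ct^2$. By (a), the Lipschitz constant is at most $CN^{p/\beta}$. For accuracy $1/4$, the normalized radius is at most $Ct\le Cc_1\bar D$, and the normalized residual is at most $Ct^2N^{1/\beta}\le Cc_1\bar\Delta$. For small $c_1$ the instances therefore belong to the class, after scaling. By (c),
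\[
\NN_\Delta\ge\min\{k,t^d\}\,(c_1\bar\Delta/t^2)^\beta .
\]
Take $t=1$ if $d=1$, and $t=\min\{k^{1/d},c_1\bar D,(c_1\bar\Delta)^{1/2}\}$ if $d\ge2$.
\end{proof}

\subsection{Lower bounds with respect to the initial variable residual}

A copy that is as hard as a whole problem occupies a region of size comparable to $R$. For a quadratic $q$ the solutions lie in a $d$-dimensional affine set, so only a bounded number of such regions fit. The following example has much more room.

\begin{lemma}\label{lem:path}
For every integer $L\ge1$ there are an $L^{-2}$-strongly convex $C^\infty$ function $q$ and a $d$-dimensional subspace $\mathcal V$ of its domain such that:
\begin{enumerate}
\item[(a)] $\|\nabla^{p+1}q\|\le C$, and $\|z\|\le8\sqrt d+\|\nabla q(z)\|$ for all $z$;
\item[(b)] for every $\rho\in(0,1]$ there are at least $(L/\rho)^d$ points, at mutual distances at least $\rho/20$, at which $\nabla q\in\mathcal V$ and $\|\nabla q\|\le56\sqrt d$.
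\end{enumerate}
\end{lemma}

\begin{proof}
It is enough to treat $d=1$ and then add $d$ copies in separate variables. Write $z=(s,u)$ with $s\in\R$ and $u=(u_{-1},\dots,u_{L-1})$, and let $\mathcal V$ be the $s$-axis. Put
\[
P(z)=\frac12\sum_j(s-j/L)^2u_j^2 .
\]
This is $\frac12\|su-\Sigma u\|^2$ for a diagonal matrix $\Sigma$ of norm at most $1$. Hence the derivatives of $\chi(z/4)P(z)$ up to order $p+1$ are bounded independently of $L$. Let $C_1\ge1$ bound its Hessian, and define
\[
q(z)=\chi(z/4)P(z)+25s^2+L^{-2}\sum_j\big(\tfrac12u_j^2-u_j\big)+C_1\zeta(z)^2 .
\]
The bound on $\nabla^{p+1}q$ follows.

The function $\zeta^2$ is convex, and its Hessian is at least $2I$ for $\|z\|\ge4$. So $\nabla^2q\succeq L^{-2}I$ in that region. For $\|z\|<4$ the cutoff equals $1$, and in a direction $(\dot s,\dot u)$
\[
\nabla^2P(z)[(\dot s,\dot u)]^2=\sum_j\Big[\big((s-j/L)\dot u_j+2u_j\dot s\big)^2-3u_j^2\dot s^2\Big]\ge-48\dot s^2 .
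\]
The term $25s^2$ compensates for this, so $q$ is $L^{-2}$-strongly convex. For $\|z\|\ge8$,
\[
\la\nabla q(z),z\ra\ge(8\|z\|-24)\|z\|-L^{-2}\sqrt{L+1}\,\|z\|\ge\|z\|^2,
\]
which completes (a).

For $s\in[0,1]$ let $u_j(s)=1/(1+(Ls-j)^2)$. Then $\|u(s)\|^2\le2\sum_{n\ge0}(1+n^2)^{-2}<3$, so $z(s)=(s,u(s))$ has norm less than $2$. Near this point the cutoff equals $1$ and $\zeta$ vanishes. Therefore
\[
\nabla_uq(z(s))=0,\qquad |\partial_sq(z(s))|=\Big|50s+\sum_j(s-j/L)u_j(s)^2\Big|\le56 .
\]
Let $s'\ge s+\rho/L$ and $j=\lfloor Ls\rfloor-1$, so that $Ls-j\in[1,2)$. The function $1/(1+t^2)$ decreases for $t\ge0$, and its derivative is at most $-1/20$ on $[1,3]$. Hence $u_j(s)-u_j(s')\ge\rho/20$. The points $z(i\rho/L)$, for integers $0\le i\le L/\rho$, prove (b).
\end{proof}

A cutoff compensated by a convex penalty is also used in the lower bound of \cite{superfast}.

\begin{theorem}\label{thm:lowR}
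If $\bar D,\bar R\ge C$ and $D\le MR^p$, then $\NN_R\ge c\,\TT_R$ and $\NN_{\rm pd}\ge c\,\TT_{\rm pd}$.
\end{theorem}

\begin{proof}
Let $c_1$ be a small constant, $R_1=c_1\bar R$ and $D_1=c_1^p\bar D$. The hypotheses give $1\le D_1\le R_1^p$. Let $1\le t\le\min\{D_1,R_1\}^{1/2}$ and put
\[
L=\lceil\sqrt{D_1}/t\rceil,\qquad\rho=t^{-2},\qquad\ell=100t^2,\qquad N=\lceil(R_1/t^2)^\beta\rceil .
\]
Note that $L^2\ell\le400D_1$. With $q$ from Lemma~\ref{lem:path}, the function $\tilde q(z)=C_0L^2\ell^2q(z/\ell)$ is $C_0$-strongly convex, and
\[
\|\nabla^{p+1}\tilde q\|\le CL^2\ell^{1-p}\le CD_1t^{-2p}\le C(R_1/t^2)^p .
\]
The points of Lemma~\ref{lem:path}(b), multiplied by $\ell$, are at mutual distances at least $5$. There are at least $(t\sqrt{D_1})^d$ of them. Keep $k$ of them if there are more, and apply Lemma~\ref{lem:plant} to $\tilde q$.

The resulting $\vp$ has Lipschitz constant $M'\le C(R_1/t^2)^p$. The set $S=\{b_i\}$ lies in the ball $B\subset\mathcal V\times\{0\}$ of radius $D'=56\sqrt d\,C_0L^2\ell\le CD_1$ about the origin. By Lemmas~\ref{lem:path}(a) and~\ref{lem:plant}(b), condition \eqref{AR} holds with $R'=C_2t^2$ for a constant $C_2\ge1$. Take the accuracy $\e'=1/(8C_2)$. For small $c_1$,
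\[
D'/\e'\le CD_1\le\bar D,\qquad R'(M'/\e')^{1/p}\le CR_1\le\bar R .
\]
Increase the declared constant $M'$ until $R'(M'/\e')^{1/p}=\bar R$. The instances then belong to the class, after scaling, and Lemma~\ref{lem:plant}(c) gives
\begin{equation}\label{eq:lowR}
\NN_R\ge\min\{k,(t\sqrt{D_1})^d\}\,(R_1/t^2)^\beta .
\end{equation}
If $d=1$ or $t_R=1$, take $t=1$. Otherwise take $t=\min\{t_R,\sqrt{D_1},\sqrt{R_1}\}\ge c\,t_R$, for which $(t\sqrt{D_1})^d\le k$. In both cases \eqref{eq:lowR} is at least $c\,\TT_R$.

For $\NN_{\rm pd}$ take $t=1$. If $\lambda^*$ minimizes $\vp_b$ and $x\in Q$, then \eqref{eq:dual} gives
\begin{equation}\label{eq:weak}
f(x)+\min\vp_b\ge\la Ax-b,\lambda^*\ra\ge-\|\lambda^*\|\,\|Ax-b\| .
\end{equation}
So a pair satisfying \eqref{eq:pd} for $\e',R'$ has $\vp_b(\lambda)-\min\vp_b\le2\e'R'=1/4$. This is \eqref{eq:good}, and the right side of \eqref{eq:lowR} with $t=1$ also bounds $\NN_{\rm pd}$.
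\end{proof}

\section{Optimal tensor method for gradient norm minimization}\label{sec:grad}

From now on $M=\e=1$, so the bars can be dropped. We write $B=\{b(w):w\in\BB\}$ with $b(w)=b_0+Uw$ and $\|U\|\le D$.

The method keeps a piecewise affine model of a convex function of $w$, which at first is the optimal value. In each round it regularizes around the points that define the model, and reduces the model error by a factor of four. Regularization creates new curvature in $w$. If each region of $\BB$ were refined separately, this could multiply the work by an extra constant in every round. We avoid that loss by modelling the maximum of all the regularized value functions, which is again a single convex function.

\subsection{Two auxiliary lemmas}

The first lemma bounds the number of pairs of nearby pieces of a model. The sets $V(w)$ in its proof are analogues of Macbeath regions, which are counted by volume and polarity in \cite{arya}. The use of the logarithmic Laplace transform follows \cite{klartag}.

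\begin{lemma}\label{lem:cover}
Let $G:\R^d\to\R$ be convex and $1$-Lipschitz, $W\subseteq2\BB$ and $0<\eta\le1$. Then $W$ is covered by finitely many ellipsoids $E_i$ with centres $w_i\in W$ such that:
\begin{enumerate}
\item[(a)] $2E_i\subseteq w_i+\sqrt\eta\,\BB$, and on $2E_i$ the function $G$ exceeds each of its supporting affine functions at $w_i$ by at most $\eta$;
\item[(b)] for every $h\ge\sqrt\eta$, at most $C(h/\eta)^d$ ordered pairs $(i,i')$, including those with $i=i'$, satisfy $\|w_i-w_{i'}\|\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=G+\frac12\|\cdot\|^2$, let $H^*$ be its conjugate, and define
\[
V(w)=\{v:H(w+v)+H(w-v)-2H(w)\le\eta\},\qquad Y(w)=\{s:\la s,w\ra-H^*(s)\ge H(w)-\eta\}.
\]
The set $V(w)$ is a symmetric convex body in $\sqrt\eta\,\BB$. On $w+V(w)$, both $H$ and $G$ exceed their supporting affine functions at $w$ by at most $\eta$. The set $Y(w)$ is the $\eta$-subdifferential of $H$ at $w$.

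\emph{Step 1: nearby sets are comparable.} Let $w'-w\in\frac12V(w)$. After subtracting a supporting affine function, $0\le H\le\eta$ on $w+V(w)$. So the second difference at $w'$ is at most $2\eta$ on $\frac12V(w)$, and by convexity at most $\eta$ on $\frac14V(w)$. Thus $V(w)\subseteq4V(w')$. Applying this also with $w$ and $w'$ exchanged gives
\begin{equation}\label{eq:compare}
\tfrac14V(w)\subseteq V(w')\subseteq4V(w)\qquad\text{if }w'-w\in\tfrac18V(w).
\end{equation}

\emph{Step 2: $\vol V(w)\cdot\vol Y(w)\ge c\eta^d$.} Let $s_0\in\partial H(w)$ and $g(v)=H(w+v)-H(w)-\la s_0,v\ra\ge0$. For $v$ on the boundary of $V(w)$ we have $g(v)+g(-v)=\eta$, say $g(v)\ge\eta/2$. Then $g(tv)\ge(t-1)\eta/2$ for all real $t$. By the Hahn--Banach theorem there is $s_1$ with $\la s_1,v\ra=\eta/2$ and $g\ge\la s_1,\cdot\ra-\eta/2$. Both $s_0$ and $s_0+s_1$ lie in $Y(w)$. So the support function of $Y(w)-Y(w)$ is at least $\eta/2$ on the boundary of $V(w)$, which means that $Y(w)-Y(w)\supseteq\frac\eta2V(w)^\circ$. John's ellipsoid theorem gives $\vol V\cdot\vol V^\circ\ge c$ and $\vol(Y-Y)\le C\vol Y$, and the claim follows.

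\emph{Step 3: an integral bound.} For $w\in3\BB$, $s\in Y(w)$ and a unit vector $e$ we have $\la s,e\ra\le H(w+e)-H(w)+\eta\le6$. So $Y(w)\subseteq6\BB$. Put
\[
\bar H(w)=\eta\ln\int_{6\BB}\exp\big((\la s,w\ra-H^*(s))/\eta\big)\,ds .
\]
The probability density proportional to the integrand has mean $\nabla\bar H(w)$ and covariance $\Sigma=\eta\nabla^2\bar H(w)\succ0$. The map $\nabla\bar H$ is injective with values in $6\BB$, so $\int\det\nabla^2\bar H\le C$.

For $w\in3\BB$ the density is at most $\mathrm e/\vol Y(w)$. By Markov's inequality, half of its mass lies in an ellipsoid of volume $C\sqrt{\det\Sigma}$. Hence $\det\Sigma\ge c(\vol Y(w))^2$, and Step 2 gives
\begin{equation}\label{eq:det}
\det\nabla^2\bar H(w)\ge c\eta^d(\vol V(w))^{-2}.
\end{equation}

\emph{Step 4: the covering.} Let $\alpha=1/(34\sqrt d)$. Consider points $w_i\in W$ for which the sets $w_i+\alpha V(w_i)$ are disjoint. Integrating \eqref{eq:det} over these sets and using \eqref{eq:compare}, we get
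\begin{equation}\label{eq:sum}
\sum_i1/\vol V(w_i)\le C\eta^{-d}.
\end{equation}
In particular such families have bounded size. Take a maximal one. For each $w\in W$, the set $w+\alpha V(w)$ meets some $w_i+\alpha V(w_i)$. Then $V(w)\subseteq16V(w_i)$ by \eqref{eq:compare}, and so $w-w_i\in17\alpha V(w_i)$. Choose centred ellipsoids $O_i\subseteq V(w_i)\subseteq\sqrt d\,O_i$. The ellipsoids $E_i=w_i+\frac12O_i$ cover $W$ and satisfy (a).

Partition $\R^d$ into half-open cubes $I$ of side $h$, and let $n_I$ count the centres in $I$. By disjointness, $\sum_{w_i\in I}\vol V(w_i)\le Ch^d$. The Cauchy--Schwarz inequality gives $n_I^2\le Ch^d\sum_{w_i\in I}1/\vol V(w_i)$. So $\sum_In_I^2\le C(h/\eta)^d$ by \eqref{eq:sum}. Centres within distance $h$ lie in equal or adjacent cubes, so there are at most $3^d\sum_In_I^2$ pairs.
\end{proof}

The second lemma is an oracle version of Dudley's construction \cite{dudley}.

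\begin{lemma}\label{lem:net}
Let $\LL(v,\lambda)=\la v,s(\lambda)\ra-\Psi(\lambda)$, where $s:\R^m\to\R^d$ is a known affine map and $\Psi\in\F$ is $\mu$-strongly convex. Let a point $z$ and positive numbers $r,\Lambda,\delta$ with $\delta\le\min\{\Lambda,\mu r^2\}$ be given. With
\[
C(\Lambda/\delta)^{d/2}\big(1+(r^{p+1}/\delta)^\sigma\big)
\]
calls one can find a finite set $Z$ of queried points with the following property. If $v\in2\BB$ and the maximizer $\lambda^*$ of $\LL(v,\cdot)$ satisfies $\|\lambda^*-z\|\le r$ and $\|s(\lambda^*)\|\le\Lambda$, then $\max_{\lambda\in Z}\LL(v,\lambda)\ge\LL(v,\lambda^*)-\delta$.
\end{lemma}

\begin{proof}
For each $u$ in a $\sqrt{\delta/\Lambda}$-net of $3\BB$ of size $C(\Lambda/\delta)^{d/2}$, run the method of Theorem~\ref{thm:kg} on
\[
\Psi^u(\lambda)=-\LL(u,\lambda)+\|s(\lambda)\|^2/(2\Lambda)
\]
from $z$, with radius $2r$ and accuracy $\delta/2$. A run that exceeds the budget of that theorem is stopped and returns $z$. Query the results and let $Z$ consist of them.

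Given $v$ as in the statement, choose $u$ within $\sqrt{\delta/\Lambda}$ of $v+s(\lambda^*)/\Lambda$. With $e=s(\lambda)-s(\lambda^*)$,
\begin{align*}
\Psi^u(\lambda)-\Psi^u(\lambda^*)&=\LL(v,\lambda^*)-\LL(v,\lambda)+\la v+s(\lambda^*)/\Lambda-u,e\ra+\|e\|^2/(2\Lambda)\\
&\ge\LL(v,\lambda^*)-\LL(v,\lambda)-\delta/2 .
\end{align*}
At the minimizer of $\Psi^u$ the left side is nonpositive, so by strong convexity this minimizer is within $\sqrt{\delta/\mu}\le r$ of $\lambda^*$. The run for this $u$ therefore succeeds. At its result the left side is at most $\delta/2$, which proves the claim.
\end{proof}

\subsection{The method}

The input is a function $\Phi\in\F$, numbers $\Gamma\ge\Delta_0>0$, an integer $J\ge0$ and a finite set $Z_0$ of queried points. With $\LL^0(w,\lambda)=-\Phi_{b(w)}(\lambda)$ and $F_0(w)=\sup_\lambda\LL^0(w,\lambda)$, we require
\begin{equation}\label{eq:init}
\sup_{2\BB}F_0-\inf_{2\BB}F_0\le\Gamma,\qquad \max_{z\in Z_0}\LL^0(\cdot,z)\ge F_0-\Delta_0\ \text{ on }2\BB .
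\end{equation}
Define
\begin{gather*}
\Delta_j=4^{-j}\Delta_0,\qquad \theta_j=\frac1{100(1+\min\{j,J-j\})^2},\qquad \mu_j=\frac{\theta_j^2}{\Delta_j},\qquad \eta_j=\frac{\Delta_j}{16\Gamma},\\
h_j=2\sqrt{\Delta_j/(\theta_j\Gamma)},\qquad W_j=(1+2^{-j-1})\BB,\qquad \psi_j(w)=\theta_j\Gamma\|w\|^2,\qquad \delta_*=c_p4^{-(p+1)/p}.
\end{gather*}
Note that $\sum_j\theta_j\le1/25$ and $\delta_*\le1/24$. Algorithm~\ref{alg} keeps finite sets $\mathcal P_j$ of pairs $(\LL,z)$, in which $\LL(w,\lambda)$ is affine in $w$. Its model is $\hat F_j(w)=\max_{(\LL,z)\in\mathcal P_j}\LL(w,z)$.

\begin{algorithm}[h]
\caption{Shared regularization for a ball of right-hand sides}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\mathcal P_0=\{(\LL^0,z):z\in Z_0\}$.
\FOR{$j=0,\dots,J-1$}
\STATE Delete from $\mathcal P_j$ the pairs that attain $\hat F_j$ at no point of $W_j$.
\STATE Cover $W_{j+1}$ by ellipsoids $E_i=w_i+U_i\BB$, using Lemma~\ref{lem:cover} for $\hat F_j/(16\Gamma)$ and $\eta_j$.
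\STATE For each $i$, choose $(\LL_i,z_i)\in\mathcal P_j$ attaining $\hat F_j(w_i)$, and define the child
\[
\LL_i^+(w,\lambda)=\LL_i(w,\lambda)-\tfrac{\mu_j}2\|\lambda-z_i\|^2+\psi_j(w)-\theta_j\Gamma\|w-w_i\|^2 .
\]
\STATE For each $(i,i')$ with $\|w_i-w_{i'}\|\le h_j$, obtain a set $Z_{ii'}$ by applying Lemma~\ref{lem:net} to
\[
(v,\lambda)\mapsto\LL_i^+(w_{i'}+U_{i'}v,\lambda)-\LL_{i'}^+(w_{i'}+U_{i'}v,z_{i'})
\]
with $z=z_i$, $r=3\Delta_j/\theta_j$, $\Lambda=3\Delta_j$, $\delta=\Delta_{j+1}$ and $\mu=\mu_j$.
\STATE Let $\mathcal P_{j+1}$ consist of all pairs $(\LL_i^+,z)$ with $z\in Z_{ii'}$.
\ENDFOR
\RETURN $\mathcal P_J$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
Assume \eqref{eq:init} and $\Delta_j\ge\delta_*$ for $j<J$. Then Algorithm~\ref{alg} makes at most
\[
C(\Gamma/\Delta_0)^{d/2}\Delta_0^\beta\,2^{\gamma J}
\]
calls. Afterwards, for any $b\in B$, one can find $\lambda$ with
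\[
\|\nabla\Phi_b(\lambda)\|\le3/8,\qquad\Phi_b(\lambda)-\inf\Phi_b\le4\Delta_0 .
\]
This takes at most $C(1+\Delta_J^\beta)$ further calls, and none if $\Delta_J\le\delta_*$.
\end{proposition}

\begin{proof}
Let $F_{j+1}(w)=\max_i\max_\lambda\LL_i^+(w,\lambda)$, over the children of round $j$. By construction, $\hat F_j\le F_j$ and $F_{j+1}\le F_j+\psi_j$ on $2\BB$. We prove by induction that
\begin{equation}\label{eq:inv}
\hat F_j\ge F_j-\Delta_j\ \text{ on }W_j,\qquad F_{l+1}\ge F_l+\psi_l-3\Delta_l\ \text{ on }W_{l+1}\quad(l<j).
\end{equation}
For $j=0$ this follows from \eqref{eq:init}. Since $3\sum_{n=l}^{j-1}\Delta_n+\Delta_j\le4\Delta_l$, the inequalities \eqref{eq:inv} imply
\begin{equation}\label{eq:tele}
\hat F_j\ge F_l+\sum_{n=l}^{j-1}\psi_n-4\Delta_l\quad\text{on }W_j,\qquad0\le l\le j .
\end{equation}

\emph{The covering is legitimate.} Assume \eqref{eq:inv} for $j$. By \eqref{eq:tele}, an affine piece that survives line 3 is at least $\inf_{2\BB}F_0-4\Gamma$ at some point of $\frac32\BB$. On $2\BB$ it is at most $F_j\le\sup_{2\BB}F_0+\Gamma$. So its slope has norm at most $12\Gamma$, and Lemma~\ref{lem:cover} applies.

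Since $\sqrt{\eta_j}\le2^{-j-2}$, we have $2E_i\subseteq W_j$. On $2E_i$, Lemma~\ref{lem:cover}(a) gives $\LL_i(\cdot,z_i)\ge\hat F_j-\Delta_j\ge F_j-2\Delta_j$ and $\theta_j\Gamma\|w-w_i\|^2\le\Delta_j$. Hence
\begin{equation}\label{eq:sand}
F_j+\psi_j-3\Delta_j\le\LL_i^+(\cdot,z_i)\le F_{j+1}\le F_j+\psi_j\qquad\text{on }2E_i .
\end{equation}
This proves the second part of \eqref{eq:inv} for $l=j$.

\emph{The new model is accurate.} Let $w\in W_{j+1}$, choose $i'$ with $w\in E_{i'}$, and let $F_{j+1}(w)=\LL_i^+(w,\lambda^*)$. Since $\LL_i(w,\lambda^*)\le F_j(w)$, inequality \eqref{eq:sand} for $i'$ gives
\[
\tfrac{\mu_j}2\|\lambda^*-z_i\|^2+\theta_j\Gamma\|w-w_i\|^2\le3\Delta_j .
\]
Therefore $\|\lambda^*-z_i\|\le3\Delta_j/\theta_j$ and $\|w_i-w_{i'}\|\le\sqrt{3\Delta_j/(\theta_j\Gamma)}+\sqrt{\eta_j}\le h_j$. So line 6 treats the pair $(i,i')$.

The affine function $\LL_i^+(\cdot,\lambda^*)-\LL_{i'}^+(\cdot,z_{i'})$ is nonnegative at $w\in E_{i'}$. By \eqref{eq:sand} it is at most $3\Delta_j$ on $2E_{i'}$. In the variable $v$, its slope thus has norm at most $3\Delta_j$. This slope is the vector $s(\lambda^*)$ of Lemma~\ref{lem:net}. That lemma gives $\hat F_{j+1}(w)\ge F_{j+1}(w)-\Delta_{j+1}$, which completes the induction.

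\emph{The cost.} By Lemma~\ref{lem:cover}(b), round $j$ treats at most $C(\Gamma/(\theta_j\Delta_j))^{d/2}$ pairs. Each costs $C(1+(\Delta_j^p/\theta_j^{p+1})^\sigma)\le C\Delta_j^\beta/\theta_j$ calls, because $(p+1)\sigma\le1$ and $\Delta_j\ge\delta_*$. The total is at most
\[
C(\Gamma/\Delta_0)^{d/2}\Delta_0^\beta\sum_{j<J}(1+\min\{j,J-j\})^{d+2}\,2^{j(d-2\beta)} .
\]
The sum is bounded for $d=1$, where $d<2\beta$. For $d\ge2$ it is at most $C2^{J(d-2\beta)}$.

\emph{The answer for $b=b(w)$.} Choose $(\LL,z)\in\mathcal P_J$ attaining $\hat F_J(w)$, and let $\Psi=-\LL(w,\cdot)\in\F$. By \eqref{eq:inv}, $\Psi(z)-\inf\Psi\le\Delta_J$. We first find $\lambda$ with
\begin{equation}\label{eq:last}
\Psi(\lambda)\le\Psi(z),\qquad\|\nabla\Psi(\lambda)\|\le1/4 .
\end{equation}
If $\Delta_J\le\delta_*$, the tensor step from $z$ does this. It needs no call, since $z$ has been queried and $\Psi-\Phi$ is a known quadratic function. Otherwise apply Lemma~\ref{lem:single} to $\Psi+\frac\mu2\|\cdot-z\|^2$ with $r=16\Delta_J$ and $\mu=1/(8r)$. As $\mu r^2/2=\Delta_J$, every point where this function is at most $\Psi(z)$ lies within $r$ of $z$. So the result has $\|\nabla\Psi(\lambda)\|\le2\mu r=1/4$, at a cost of $C(1+\Delta_J^\beta)$ calls.

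Let $\LL^0,\dots,\LL^J=\LL$ be the ancestors of $\LL$, and let $z^l$ be the centre used in passing from $\LL^l$ to $\LL^{l+1}$. For $l<J$, relations \eqref{eq:tele} and \eqref{eq:last} and the definition of a child give
\[
F_l(w)-4\Delta_l\le\LL(w,\lambda)-\sum_{n=l}^{J-1}\psi_n(w)\le\LL^l(w,\lambda)-\tfrac{\mu_l}2\|\lambda-z^l\|^2 .
\]
The case $l=0$ gives $\Phi_b(\lambda)-\inf\Phi_b\le4\Delta_0$, which is immediate if $J=0$. Since $\LL^l(w,\lambda)\le F_l(w)$, we also get $\mu_l\|\lambda-z^l\|\le\sqrt{8\mu_l\Delta_l}\le3\theta_l$. Finally,
\[
\|\nabla\Phi_b(\lambda)\|\le\|\nabla\Psi(\lambda)\|+\sum_{l<J}\mu_l\|\lambda-z^l\|\le\tfrac14+\tfrac3{25}\le\tfrac38 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:up}
If $\bar D,\bar\Delta\ge1$, then $\NN_\Delta\le C\,\TT_\Delta$. If $\bar D,\bar R\ge1$, then $\NN_R\le C\,\TT_R$. The methods are deterministic.
\end{theorem}

\begin{proof}
Under \eqref{AD}, condition \eqref{eq:init} holds with $\Phi=\vp$, $Z_0=\{0\}$ and $\Gamma=\Delta_0=\Delta$, because $\vp_b(0)$ does not depend on $b$. Put $t=t_\Delta$.

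Under \eqref{AR}, let
\begin{equation}\label{eq:reg}
\Phi=\vp+\tfrac\mu2\|\cdot\|^2,\qquad\mu=1/(24R).
\end{equation}
Comparison with a minimizer of $\vp_b$ shows that the minimizer of $\Phi_b$ has norm at most $R$ for $b\in2B$. For one $b$, Lemma~\ref{lem:single} with $z=0$ and $r=R$ uses $CR^\beta$ calls and gives
\begin{equation}\label{eq:one}
\|\lambda\|\le2R,\qquad\|\nabla\vp_b(\lambda)\|\le3\mu R=1/8 .
\end{equation}
This settles the case $k\le D^{d/2}$.

For larger $k$, put $t=t_R$, $\Gamma=4DR$ and $\Delta_0=\mu R^2=R/24$. The function $F_0$ is $DR$-Lipschitz on $2\BB$. Apply Lemma~\ref{lem:net} to $\LL^0$, with $s(\lambda)=U^\top\lambda$, $z=0$, $r=R$, $\Lambda=DR$ and $\delta=\Delta_0$. In $CD^{d/2}R^\beta$ calls this gives a set $Z_0$ satisfying \eqref{eq:init}. By strong convexity, the points of Proposition~\ref{prop} have norm at most $R+\sqrt8R\le4R$. So under either assumption they satisfy $\|\nabla\vp_b(\lambda)\|\le3/8+1/6\le3/4$.

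In both cases it remains to bound the cost by $C(\Gamma/\Delta_0)^{d/2}\Delta_0^\beta t^\gamma$. Suppose that $d=1$, or that $t$ equals $\Delta^{1/2}$ or $R^{1/2}$ respectively. Take the least $J$ with $\Delta_J\le\delta_*$. Then $2^{\gamma J}\le Ct^\gamma$, and all $b\in B$ are answered without further calls.

Otherwise $d\ge2$ and $\kappa^d\le(\Gamma/\Delta_0)^{d/2}t^d$. Take $J=\lfloor\log_2t\rfloor$, so that $1/24\le\Delta_J\le4\Delta_0/t^2$. A maximal $\frac14$-separated subset of $S$ has at most $C\kappa^d$ elements. Answer each of them with $C\Delta_0^\beta t^{-2\beta}$ further calls, which stays within the bound. For any other $b\in S$ use the answer of a nearest element. Its gradient norm is at most $3/4+1/4$.
\end{proof}

\section{Optimal primal-dual tensor method}\label{sec:pd}

With averaging, the refinement rounds of Algorithm~\ref{alg} are not needed. We keep $M=\e=1$ and use $\Phi$ and $\mu$ from \eqref{eq:reg}.

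\begin{algorithm}[h]
\caption{Primal-dual method for a ball of right-hand sides}\label{alg:pd}
\begin{algorithmic}[1]
\STATE Set $\tau=1/(4DR)$ and $h=(2D)^{-1/2}$. Choose an $h$-net $\mathcal U\subset\frac32\BB$ of $\frac32\BB$ with at most $CD^{d/2}$ points.
\STATE For $u\in\mathcal U$, apply Lemma~\ref{lem:single} with $z=0$, $r=R$ to $\Psi^u(\lambda)=\Phi_{b(u)}(\lambda)+\frac\tau2\|U^\top\lambda\|^2$. Query the result $\lambda_u$, and store $x_u=x(\lambda_u)$ and $f(x_u)$, using \eqref{eq:danskin}.
\STATE Given $b\in B$, let $\hat\lambda$ minimize $\vp_b$ among the $\lambda_u$, and let the probability vector $\alpha$ minimize
\[
\textstyle\sum_u\alpha_uf(x_u)+2R\,\big\|\sum_u\alpha_uAx_u-b\big\| .
\]
\RETURN $\hat x=\sum_u\alpha_ux_u$ and $\hat\lambda$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pd}
Assume \eqref{AR} and $\bar D,\bar R\ge1$. Algorithm~\ref{alg:pd} makes at most $C\bar D^{d/2}\bar R^\beta$ calls, and its answer satisfies \eqref{eq:pd} for every $b\in B$. Moreover, $\NN_{\rm pd}\le C\,\TT_{\rm pd}$.
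\end{theorem}

\begin{proof}
The minimizer $\lambda^*(w)$ of $\Phi_{b(w)}$ is continuous in $w$ and has norm at most $R$ on $2\BB$. For $u\in\mathcal U$, the map $w\mapsto u-\tau U^\top\lambda^*(w)$ sends $2\BB$ into itself, so it has a fixed point $w$ by Brouwer's theorem. Then $\nabla\Psi^u(\lambda^*(w))=0$. Thus Lemma~\ref{lem:single} applies and uses $CR^\beta$ calls. As in \eqref{eq:one}, $\|\lambda_u\|\le2R$ and
\[
\nabla\vp(\lambda_u)=b(u)-\tau UU^\top\lambda_u+e_u,\qquad\|e_u\|\le1/8 .
\]

Let $b=b(w)\in B$ and $\|\lambda\|\le2R$. Choose $u\in\mathcal U$ within $h$ of $w+\tau U^\top\lambda\in\frac32\BB$, and put $s=U^\top(\lambda-\lambda_u)$. Then
\[
\la\nabla\vp_b(\lambda_u),\lambda-\lambda_u\ra\ge\tau\|s\|^2-h\|s\|-\frac R2\ge-\frac{h^2}{4\tau}-\frac R2=-R .
\]
By \eqref{eq:danskin}, this gives $\la Ax_u-b,\lambda\ra-f(x_u)\ge\vp_b(\lambda_u)-R$. Hence
\[
\min_{\|\lambda\|\le2R}\ \max_{u\in\mathcal U}\big\{\la Ax_u-b,\lambda\ra-f(x_u)\big\}\ge\vp_b(\hat\lambda)-R .
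\]
By the minimax theorem, the left side is minus the minimum in line 3. Convexity of $f$ yields
\[
f(\hat x)+\vp_b(\hat\lambda)+2R\|A\hat x-b\|\le R .
\]
We conclude as in \cite[Section 5]{source}. By \eqref{eq:weak}, $f(\hat x)+\vp_b(\hat\lambda)\ge-R\|A\hat x-b\|$. The two inequalities give $\|A\hat x-b\|\le1$ and $|f(\hat x)+\vp_b(\hat\lambda)|\le R$, which is \eqref{eq:pd}.

If $k\le D^{d/2}$, solve the problems one at a time instead. By \eqref{eq:one} and \eqref{eq:danskin}, the pair $(x(\lambda),\lambda)$ satisfies \eqref{eq:pd}, and the total cost is $CkR^\beta$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}(ii), the two approaches compare as follows. Up to $k=\bar D^{d/2}$, both costs are proportional to $k$. Beyond this point the primal-dual cost stops growing, and so does the cost of small gradients if $d=1$. For $d\ge2$ the latter keeps growing like $k^{1-2\beta/d}$, until $k=\min\{\bar D^d,(\bar D\bar R)^{d/2}\}$. For example, with $p=2$ and a disc of right-hand sides the two costs are of order $\e^{-9/7}$ and $\e^{-3/2}$.
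\end{remark}

\section{Conclusions}

For fixed $p\ge2$ and $d$, and small $\e$, we have found the oracle complexity of tensor methods for right-hand sides in a $d$-dimensional ball, up to constant factors. The initial bound $\Delta$ or $R$ is assumed on the doubled ball, and the lower bounds in terms of $R$ assume $D\le MR^p$. Sharing calls improves polynomially on running the methods of \cite{source} over an $\e$-grid, and randomization gives no further gain.

The results leave open the dependence on $D$ when $D>MR^p$ and the dependence of the constants on $d$. We have not bounded the arithmetic cost of the coverings in Algorithm~\ref{alg}. The hard instances are general convex functions in high dimension, so structured problems such as optimal transport may admit faster methods.

\end{document}
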